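# Exact Memoryless Stabilization of Single-Input Plants When I.I.D. or Renewal Misdetections Hide Invariant Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the automated driving model of Yan, Zhang, Jiang and Chen, a Markov chain decides which part of the state is perceived, and a static gain acts on the current measurement. Choosing the gains is a nonconvex output feedback problem, for which they give sufficient conditions. In their car following example, the directions lost in a misdetection form an invariant subspace of the plant. We show that this property makes the problem exactly solvable for controllable single-input plants, provided the modes are i.i.d. or the chain restarts at every detection. The optimal mean square decay rate is determined by a test consisting of a linear matrix equation and a least squares problem, whose minimizer gives the gains. The test also covers gains that cannot use the mode, if the observation matrices commute with the plant matrix. For i.i.d. modes we obtain closed-form thresholds and, when no pole lies on the unit circle, gains of globally minimal effort against a white input disturbance. For poles in the closed unit disc, we also decide stabilizability by mode-dependent gains under every ergodic chain.

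## I. Introduction

An autonomous vehicle whose perception fails does not always lose its whole measurement. It may lose the range to the leading vehicle and still know the relative speed. Yan, Zhang, Jiang and Chen [1], [2] describe such failures by a perception error model (PEM) whose observation matrix switches with a Markov chain, and they close the loop with one static gain per mode. Their linear matrix inequalities (LMIs) use equality constraints of the type in [3], so infeasibility does not show that no stabilizing gain exists.

A tractable exact test cannot be expected in general. Static output feedback stabilization is NP-hard already for continuous-time plants with one input and no switching [4], [5]. For jump systems, design therefore relies on sufficient LMIs and iterative methods; see [6] for unobserved modes.

More is known when the whole state is either seen or lost, since this is a state feedback problem and coupled Riccati equations apply [7]. For one input and i.i.d. losses, the critical loss probability is $\prod|\lambda|^{-2}$, taken over the unstable poles [8], [9]. Results for several lossy channels concern actuator channels or dynamic controllers [10], [11], or observers [12]. To our knowledge, no exact tractable test is available for static gains acting on randomly varying parts of the state.

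The example in [1] has a property that is not used there: the direction hidden by a misdetection is invariant under the plant. We ask whether this property makes the design problem exactly solvable. For controllable single-input plants with this property, we obtain three results.

- For i.i.d. modes, and for chains that restart at every detection, we give a necessary and sufficient test for beating a prescribed decay rate, with explicit gains (Theorems 1 and 2). It applies at all but finitely many rates, and so determines the optimal one.
- For i.i.d. modes, the test becomes linear in the mode probabilities (Theorem 3). It extends the threshold of [8], [9] to nested partial losses and to separate sensors on distinct real unstable poles. If no pole lies on the unit circle, its gains also minimize the control effort under a white input disturbance (Theorem 4).
- For poles in the closed unit disc and any ergodic chain, mode-dependent gains can stabilize exactly when every marginal eigenvector is seen in some mode (Theorem 5).

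Section II states the problem and Section III proves the test. Section IV treats i.i.d. modes, Section V car following, and Section VI examples. Section VII concludes.

*Notation:* $X>0$ means positive definite, and inequalities between tuples hold componentwise. $X^+$ is the pseudoinverse and $\|\cdot\|$ is the 2-norm. Eigenvectors may be complex, and eigenvalues are counted with multiplicity.

## II. Modeling and Problem Description

### A. PEM-Based Driving Model

The model and control law of [1] are
$$x(k+1)=Ax(k)+Bu(k),\quad y(k)=C_ix(k)+D_iw(k)+E_iv(k),\quad u(k)=K_iy(k),\tag{1}$$
where $x\in\mathbb R^n$, $w$ is Gaussian noise, $v$ is a bounded bias, and $i=r(k)\in\mathcal I=\{1,\dots,N\}$. Throughout, $u$ is scalar and $(A,B)$ is controllable. The chain $r$ is irreducible, with transition matrix $\Xi=[p_{ij}]$ and stationary distribution $\pi$.

Put $F_i=K_iC_i$ and $A_i=A+BF_i$. The tuples $F=(F_i)$ available to the designer form a linear space $\mathcal F$.

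### B. Invariant Misdetection

**Assumption 1.** If $(F_i)\in\mathcal F$, then $(F_iA)\in\mathcal F$.

This holds in the following two cases.

- **(G1)** Each mode has its own gain, as in [1], and every $\ker C_i$ is $A$-invariant. Here $\mathcal F$ consists of the tuples with $F_i=0$ on $\ker C_i$.
- **(G2)** Some or all modes must share a gain, because the controller cannot distinguish them, and $C_iA=AC_i$ for all $i$.

**Assumption 2.** There are an $A$-invariant subspace $\mathcal N$, a set $\mathcal D\subseteq\mathcal I$ and a probability vector $\nu$ such that:

(a) $\mathcal F$ contains every tuple whose components all vanish on $\mathcal N$;

(b) if $F\in\mathcal F$ and $i\notin\mathcal D$, then $F_i$ vanishes on $\mathcal N$;

(c) $p_{ij}=\nu_j$ for all $i\in\mathcal D$ and $j\in\mathcal I$.

**Remark 1.** For i.i.d. modes Assumption 2 always holds, with $\mathcal N=\mathbb R^n$ and $\mathcal D=\mathcal I$. In case (G1) one may also take $\mathcal N=\sum_i\ker C_i$ and $\mathcal D=\{i:\ker C_i\ne\mathcal N\}$. The modes in $\mathcal D$ are then the full or partial detections, and (c) says that the chain restarts after each of them. The other rows of $\Xi$ are unrestricted. This covers every two-mode chain with nested kernels, including the example in [1].

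### C. Problem Description

**Definition 1.** The rate $\rho(F)$ is the spectral radius of the map $(Z_j)_j\mapsto(\sum_ip_{ij}A_iZ_iA_i^T)_j$. The optimal rate is $\rho^*=\inf_{F\in\mathcal F}\rho(F)$.

By [7, Ch. 3], $\rho(F)<1$ is equivalent to feasibility of the analysis LMI in [1, Theorem 1], which gives ultimate boundedness under noise and bias. We therefore set $w=v=0$. The problem is to determine $\rho^*$ and to construct gains that approach it.

## III. Stochastic Stabilizing Control

Assumptions 1 and 2 hold in this section. Call $\alpha>0$ *regular* if no eigenvalue of $A|_{\mathcal N}$ has $|\lambda|^2=\alpha$. Let the columns of $J\in\mathbb R^{n\times d}$ be a basis of the spectral subspace of $A|_{\mathcal N}$ for $|\lambda|^2>\alpha$. Define
$$AJ=J\hat A,\qquad \hat C_i=C_iJ,\qquad \hat{\mathcal F}=\{(F_iJ):F\in\mathcal F\},\qquad \mathcal L_j(Z)=\sum_ip_{ij}\hat AZ_i\hat A^T.$$
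The space $\hat{\mathcal F}$ is closed under right multiplication by polynomials in $\hat A$. All eigenspaces of $A$, and hence of $\hat A$, are one-dimensional. We can therefore fix $b\in\mathbb R^d$ with $(\hat A,b)$ controllable.

**Definition 2.** The *test holds at* a regular $\alpha$ if $d=0$, or if both of the following are true.

1. The linear equations
$$\alpha X_j=\mathcal L_j(X)-\nu_jbb^T,\qquad j\in\mathcal I,\tag{2}$$
have a unique solution, and all $X_j>0$.
2. With the convention $\min\emptyset=\infty$,
$$\theta:=\min\Big\{\sum_if_iX_if_i^T:\ f\in\hat{\mathcal F},\ \sum_i\hat AX_if_i^T=-b\Big\}<1.\tag{3}$$

### A. Closed-Loop Stability Analysis

We need three lemmas. The first is [7, Theorem 3.9] applied to $A_i/\sqrt\alpha$.

**Lemma 1.** The following are equivalent:

(i) $\rho(F)<\alpha$;

(ii) there are $Z_j>0$ with $\sum_ip_{ij}A_iZ_iA_i^T<\alpha Z_j$ for all $j$;

(iii) there are $c$ and $0<\alpha_1<\alpha$ with $\mathbb E\|x(k)\|^2\le c\alpha_1^k\|x(0)\|^2$ for all $k$, initial states and initial modes.

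**Lemma 2.** If $g\in\mathbb R^d$ and $(\hat A,g)$ is controllable, there is an invertible $S$ with $Sg=b$ such that $S$ and $S^{-1}$ are polynomials in $\hat A$.

*Proof.* Controllability gives a polynomial $S$ in $\hat A$ with $Sg=b$. It maps the basis $(\hat A^kg)_{0\le k<d}$ to the basis $(\hat A^kb)_{0\le k<d}$, so it is invertible. Its inverse is a polynomial by the Cayley–Hamilton theorem. ∎

**Lemma 3.** Fix $f\in\hat{\mathcal F}$. For a symmetric tuple $Z$, put $s=s(Z)=\sum_i\hat AZ_if_i^T$ and $\sigma=\sigma(Z)=\sum_if_iZ_if_i^T$. For every $g\in\mathbb R^d$,
$$\mathcal T_j^g(Z):=\sum_ip_{ij}(\hat A+gf_i)Z_i(\hat A+gf_i)^T=\mathcal L_j(Z)+\nu_j(gs^T+sg^T+\sigma gg^T).\tag{4}$$
Moreover, there is a tuple $Y>0$ with $\mathcal L_j(Y)>\alpha Y_j$ for all $j$.

*Proof.* For (4), expand and use that $f_i=0$ outside $\mathcal D$ and $p_{ij}=\nu_j$ on $\mathcal D$. Next take $Y_j=\pi_j\sum_{k\ge1}\alpha^k\hat A^{-k}(\hat A^{-k})^T$. The series converges, and $\mathcal L_j(Y)=\alpha Y_j+\alpha\pi_jI$. ∎

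**Theorem 1.** Under Assumptions 1 and 2, if $\alpha$ is regular and $\rho^*<\alpha$, then the test holds at $\alpha$.

*Proof.* Let $d\ge1$. Take $F\in\mathcal F$ with $\rho(F)<\alpha$ and put $f_i=F_iJ$. We will freeze $f$, optimize the input vector instead, and then move that vector to $b$ by Lemma 2.

*Step 1: restriction.* Take $Z$ from Lemma 1(ii) and define
$$\hat Z_j=(J^TZ_j^{-1}J)^{-1},\qquad \Pi_j=\hat Z_jJ^TZ_j^{-1},\qquad g_j=\Pi_jB.$$
Then $\Pi_jZ_j\Pi_j^T=\hat Z_j$ and $\Pi_jA_iJ=\hat A+g_jf_i$. Also $J\hat Z_iJ^T\le Z_i$, because $Z_i^{-1/2}J\hat Z_iJ^TZ_i^{-1/2}$ is an orthogonal projector. Multiplying the inequality in Lemma 1(ii) by $\Pi_j$ and $\Pi_j^T$ therefore gives $\mathcal T_j^{g_j}(\hat Z)<\alpha\hat Z_j$. After multiplying $\hat Z$ by a large constant,
$$\mathcal T_j^{g_j}(\hat Z)+\nu_jg_jg_j^T\le\alpha\hat Z_j.\tag{5}$$

*Step 2: a fixed point.* For $Z\ge0$ define the continuous map
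$$\mathcal R_j(Z)=\frac1\alpha\Big(\mathcal L_j(Z)-\nu_j\frac{ss^T}{1+\sigma}\Big).$$
Completing the square in (4) gives
$$\mathcal T_j^g(Z)+\nu_jgg^T=\alpha\mathcal R_j(Z)+\nu_j(1+\sigma)\Big(g+\frac s{1+\sigma}\Big)\Big(g+\frac s{1+\sigma}\Big)^T.$$
Thus $\alpha\mathcal R_j$ is an attained minimum of order-preserving maps, and so it preserves order. By (5), $\mathcal R(\hat Z)\le\hat Z$. For small $\varepsilon>0$ we have $\varepsilon Y\le\hat Z$ and
$$\alpha\mathcal R_j(\varepsilon Y)=\varepsilon\mathcal L_j(Y)+O(\varepsilon^2)\ge\alpha\varepsilon Y_j.$$
Hence the iterates $\mathcal R^k(\hat Z)$ decrease to a fixed point $W\ge\varepsilon Y>0$.

Evaluate $s$ and $\sigma$ at $W$, and put $g=-s/\sqrt{1+\sigma}$ and $\tilde f=f/\sqrt{1+\sigma}$. Then
$$\alpha W_j=\mathcal L_j(W)-\nu_jgg^T,\qquad \sum_i\hat AW_i\tilde f_i^T=-g,\qquad \sum_i\tilde f_iW_i\tilde f_i^T=\frac\sigma{1+\sigma}<1.\tag{6}$$

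*Step 3: moving $g$ to $b$.* The sum $\bar W=\sum_jW_j$ satisfies $\hat A\bar W\hat A^T-\alpha\bar W=gg^T$. For a left eigenvector $\ell\hat A=\lambda\ell$, this gives
$$|\ell g|^2=(|\lambda|^2-\alpha)\,\ell\bar W\ell^*>0.$$
So $(\hat A,g)$ is controllable. Take $S$ from Lemma 2. By (6), $X_j=SW_jS^T>0$ solves (2). The tuple $(\tilde f_iS^{-1})$ belongs to $\hat{\mathcal F}$ by Assumption 1, and it is feasible in (3) with value $\sigma/(1+\sigma)<1$.

*Step 4: uniqueness.* Let $\Xi_0$ be the principal submatrix of $\Xi$ on $\mathcal I\setminus\mathcal D$, and let $\tau$ be its spectral radius, with $\tau=0$ if it is empty. While the chain stays outside $\mathcal D$, the closed loop acts on $\mathcal N$ as $A$. Starting at an eigenvector and using Lemma 1(iii), we get
$$\tau|\lambda|^2<\alpha\quad\text{for every eigenvalue }\lambda\text{ of }\hat A.\tag{7}$$

The eigenvalues of $\mathcal L$ are the products $\mu\lambda\lambda'$, where $\mu$ is an eigenvalue of $\Xi$ and $\lambda,\lambda'$ are eigenvalues of $\hat A$. Suppose that $\mu\lambda\lambda'=\alpha$. Take $e\ne0$ with $\Xi e=\mu e$, and left eigenvectors $\ell,\ell'$ for $\lambda,\lambda'$. Multiply (2) by $e_j\ell$ on the left and by $\ell'^T$ on the right, and sum over $j$. The terms containing $X$ cancel, leaving
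$$\Big(\sum_j\nu_je_j\Big)(\ell b)(\ell'b)=0.$$
By controllability $\sum_j\nu_je_j=0$, so $\mu e_i=0$ for $i\in\mathcal D$. Since $\mu\ne0$, the vector $e$ vanishes on $\mathcal D$, and $\mu$ is an eigenvalue of $\Xi_0$. This contradicts (7). Hence (2) has a unique solution. ∎

**Remark 2.** Step 2 is the monotone Riccati iteration familiar from filtering with intermittent observations [13]. The decisive point is Step 3, where a change of input vector is absorbed into the gains without leaving $\mathcal F$. Assumption 1 thus plays a role like that of quadratic invariance [14], which concerns dynamic controllers.

### B. Stabilizing Control Synthesis

The pair induced by $(A,B)$ on $\mathbb R^n/\mathcal N$ is controllable. Choose a row $F^0$ vanishing on $\mathcal N$ such that $A^0=A+BF^0$ induces a nilpotent map on this quotient. The range of $J$ is then the spectral subspace of $A^0$ for $|\lambda|^2>\alpha$, and all other eigenvalues of $A^0$ have $|\lambda|^2<\alpha$.

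Write the corresponding spectral projector as $J\Pi$, so that $\Pi J=I$ and $\Pi A^0=\hat A\Pi$. The pair $(\hat A,\Pi B)$ is controllable, so Lemma 2 gives $S$ with $S\Pi B=b$.

**Theorem 2.** Under Assumptions 1 and 2, for every regular $\alpha$,
$$\rho^*<\alpha\quad\Longleftrightarrow\quad\text{the test holds at }\alpha.$$
In that case, if $f$ is the minimizer in (3), the tuple
$$F_i=F^0+f_iS\Pi\tag{8}$$
belongs to $\mathcal F$ and has $\rho(F)<\alpha$. For $d=0$, read $F_i=F^0$.

*Proof.* By Theorem 1, only the claim about (8) remains. The case $d=0$ is immediate, so let $d\ge1$.

Choose $G\in\mathcal F$ with $G_iJ=f_iS$, and a polynomial $\varphi$ with $\varphi(A^0)=J\Pi$. Since $A^0=A$ on $\mathcal N$, the rows $F_i$ and $G_i\varphi(A)$ agree on $\mathcal N$. Assumptions 1 and 2(a) give $F\in\mathcal F$.

The variable $\zeta=S\Pi x$ obeys $\zeta(k+1)=(\hat A+bf_i)\zeta(k)$. By (2)–(4),
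$$\alpha X_j-\mathcal T_j^b(X)=(1-\theta)\nu_jbb^T.\tag{9}$$
To obtain a strict inequality, put $Z=X-\varepsilon Y$ and $s=s(Y)$. Combining (4) and (9) with
$$\varepsilon(bs^T+sb^T)\ge-(1-\theta)bb^T-\frac{\varepsilon^2}{1-\theta}ss^T$$
gives
$$\alpha Z_j-\mathcal T_j^b(Z)\ge\varepsilon\big(\mathcal L_j(Y)-\alpha Y_j\big)-\frac{\varepsilon^2\nu_j}{1-\theta}ss^T.$$
For small $\varepsilon>0$, both $Z_j$ and the right side are positive definite. By Lemma 1, $\zeta$ decays in mean square at a rate below $\alpha$.

The component of $x$ in $\ker\Pi$ follows a time-invariant system whose eigenvalues have $|\lambda|^2<\alpha$, driven by $f_i\zeta$. By Minkowski's inequality it also decays at a rate below $\alpha$. Lemma 1 gives $\rho(F)<\alpha$. ∎

In case (G1), problem (3) is a least norm problem in the vectors $X_i^{1/2}f_i^T$. Put
$$H=\sum_i\hat AX_i\hat C_i^T(\hat C_iX_i\hat C_i^T)^+\hat C_iX_i\hat A^T.$$
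The problem is feasible exactly when $b$ lies in the range of $H$, and then
$$\theta=b^TH^+b,\qquad f_i=-b^TH^+\hat AX_i\hat C_i^T(\hat C_iX_i\hat C_i^T)^+\hat C_i.\tag{10}$$

**Remark 3.** All but finitely many levels are regular, so bisection on $\alpha$ determines $\rho^*$. In particular, stabilizing gains exist exactly when the test holds at some regular $\alpha\le1$.

## IV. Thresholds and Optimal Effort for I.I.D. Modes

Let $p_{ij}=\pi_j$, and take $\mathcal N=\mathbb R^n$ and $\mathcal D=\mathcal I$. For regular $\alpha$ and $d\ge1$, the unique solution of (2) is $X_j=\pi_jX$, where
$$\hat AX\hat A^T-\alpha X=bb^T.\tag{11}$$
This is the parametric Lyapunov equation of low gain design [15], and $X>0$ by controllability. The test therefore reduces to $\theta<1$.

The constraint in (3) now fixes the mean gain:
$$\sum_i\pi_if_i=f^\circ:=-b^T\hat A^{-T}X^{-1}.$$
With $M=(\det\hat A)^2/\alpha^d$, equation (11) and the determinant formula for a rank one update give
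$$\hat A+bf^\circ=\alpha X\hat A^{-T}X^{-1},\qquad f^\circ Xf^{\circ T}=b^T(\hat AX\hat A^T)^{-1}b=1-\frac1M.\tag{12}$$
Thus $f^\circ$ moves each eigenvalue $\lambda$ of $\hat A$ to $\alpha/\lambda$.

### A. Admissible Misdetection Probabilities

**Theorem 3.** Consider i.i.d. modes in case (G1), with $\alpha$ regular and $d\ge1$. Then $\rho^*<\alpha$ if and only if
$$\sum_i\pi_i\,\hat AX\hat C_i^T(\hat C_iX\hat C_i^T)^+\hat C_iX\hat A^T>bb^T.\tag{13}$$
Since $X$ does not depend on $\pi$, the positive distributions with $\rho^*<\alpha$ form a convex set.

*Proof.* The left side is $H$. If $H>0$, then (13) is equivalent to $b^TH^{-1}b<1$, and Theorem 2 applies. If $Hz=0$ with $z\ne0$, then (13) fails and $X\hat A^Tz\in\bigcap_i\ker\hat C_i$. This nonzero invariant subspace is unaffected by feedback, so $\rho^*>\alpha$. ∎

**Corollary 1 (nested losses).** Consider i.i.d. modes in case (G1), with $\ker C_1\supseteq\dots\supseteq\ker C_N=\{0\}$. Put $q_i=\pi_1+\dots+\pi_i$ and $M_i=\prod\max\{1,|\lambda|^2/\alpha\}$, where $\lambda$ runs over the eigenvalues of $A|_{\ker C_i}$. For every $\alpha>0$,
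$$\rho^*<\alpha\quad\Longleftrightarrow\quad\sum_{i=1}^{N-1}\frac{q_i}{1-q_i}(M_i-M_{i+1})<1.\tag{14}$$

*Proof.* First let $\alpha$ be regular. The case $d=0$ is trivial, so let $d\ge1$ and use coordinates with $X=I$. Let $P_i$ be the orthogonal projector onto the row space of $\hat C_i$. Set $P_0=0$, $q_0=0$, $M_0=M$ and $t=\hat A^{-1}b$. The projectors are nested, so (10) gives
$$\theta=t^T\Big(\sum_i\pi_iP_i\Big)^{-1}t=\sum_{i=1}^N\frac{t^T(P_i-P_{i-1})t}{1-q_{i-1}},\qquad f_i=-\sum_{l=1}^i\frac{t^T(P_l-P_{l-1})}{1-q_{l-1}}.\tag{15}$$

Write $P_i=V^TV$ with $VV^T=I$. Invariance gives $V\hat A=A_VV$ for some $A_V$, and $(A_V,Vb)$ satisfies (11) with $X=I$. Applying (12) to this pair gives $t^TP_it=1-M_i/M$. It also shows that $-t^TP_i$ moves each eigenvalue of $\hat A$ visible in mode $i$ to $\alpha/\lambda$. Substituting in (15),
$$M\theta=M-1+\sum_{i=1}^{N-1}\frac{q_i}{1-q_i}(M_i-M_{i+1}).$$
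This proves (14) for regular $\alpha$.

Each difference $M_i-M_{i+1}=M_{i+1}(M_i/M_{i+1}-1)$ is continuous and nonincreasing in $\alpha$. Approximation by regular levels from below gives the remaining cases. ∎

For $N=2$, $C_1=0$ and $\alpha=1$, condition (14) is the known threshold $\pi_1M_1<1$ of [8], [9].

**Corollary 2 (one gain for all modes).** Let the modes be i.i.d., and let $A=\operatorname{diag}(\lambda_1,\dots,\lambda_n)$ with distinct real $\lambda_l$ and $|\lambda_l|>1$. Let $C_i=\operatorname{diag}(c_{i1},\dots,c_{in})$ with $\mathbb Ec_{r,l}\ne0$, and put
$$\eta_l=\frac{c_{r,l}}{\mathbb Ec_{r,l}},\qquad\beta_l=(\lambda_l^2-1)\prod_{m\ne l}\frac{\lambda_l\lambda_m-1}{\lambda_l-\lambda_m}.$$
A stabilizing law $u=Ky$ exists if and only if
$$\sum_{l,m}\operatorname{Cov}(\eta_l,\eta_m)\frac{\beta_l\beta_m}{\lambda_l\lambda_m-1}<1.\tag{16}$$

*Proof.* This is case (G2). Take $\alpha=1$, $J=I$ and $b=(1,\dots,1)^T$, so that $X_{lm}=1/(\lambda_l\lambda_m-1)$. Since $f^\circ$ places the poles at $1/\lambda_l$, partial fractions give $f_l^\circ=-\beta_l/\det A$. The only feasible tuple in (3) has entries $f_l^\circ\eta_l$. By (12), $M\theta$ equals $M-1$ plus the left side of (16). ∎

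**Remark 4.** With independent sensor failures, only the diagonal terms of (16) remain, and they diverge as two poles approach each other. The separation of the poles then matters as well as their product.

### B. Minimum Effort Control

Replace $u$ in the plant by $u+a$, where $a(k)$ is i.i.d. with mean zero and variance one, independent of the modes. In car following, $-a$ is the acceleration of the leader. Sensor noise and bias remain zero.

**Theorem 4.** Let Assumption 1 hold and the modes be i.i.d. Suppose that $A$ is unstable, has no eigenvalue on the unit circle, and has $\theta<1$ at $\alpha=1$. Then
$$\min_{F\in\mathcal F,\ \rho(F)<1}\ \lim_{k\to\infty}\mathbb E\,u(k)^2=\frac\theta{1-\theta},$$
and (8) attains the minimum.

*Proof.* Here $F^0=0$. Under (8), identity (9) shows that $\zeta$ has limiting covariance $X/(1-\theta)$. Since $u=f_i\zeta$, the effort is $\theta/(1-\theta)$.

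For the lower bound we use the standard link between variance and multiplicative noise [8]. Suppose that a stabilizing $F$ has effort below $\gamma$. For small $\varepsilon>0$, the solution $\Sigma>0$ of
$$\Sigma=\sum_i\pi_iA_i\Sigma A_i^T+BB^T+\varepsilon I$$
satisfies $c:=\sum_i\pi_iF_i\Sigma F_i^T<\gamma$. Split each mode into two equally likely modes with rows $(1\pm\gamma^{-1/2})F_i$. The new closed loop maps $\Sigma$ to
$$\sum_i\pi_iA_i\Sigma A_i^T+\frac c\gamma BB^T<\Sigma,$$
so it is stable by Lemma 1.

The space of all split tuples satisfies Assumption 1. Splitting leaves the constraint in (3) unchanged and multiplies the objective by $1+1/\gamma$. Theorem 1 gives $(1+1/\gamma)\theta<1$, that is, $\gamma>\theta/(1-\theta)$. ∎

## V. Car Following Control

Vehicle error models usually consist of integrators and stable lags. For such plants, stabilizability can be decided without Assumption 2.

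**Theorem 5.** Consider case (G1) with any irreducible aperiodic chain, and let all eigenvalues of $A$ lie in the closed unit disc. Then $\rho^*<1$ if and only if no eigenvector of $A$ with $|\lambda|=1$ is annihilated by all $C_i$.

*Proof.* Such an eigenvector is unaffected by feedback, which proves necessity.

For sufficiency, take $\mathcal N=\mathbb R^n$ and $\alpha=1-\varepsilon$ with $\varepsilon$ small. Then $\hat A$ carries exactly the eigenvalues on the unit circle, and we may assume $d\ge1$. The lifting (8) does not use Assumption 2(c). It therefore suffices to find $f\in\hat{\mathcal F}$ that stabilizes $\hat A+bf_i$.

By hypothesis, the invariant subspace $\bigcap_i\ker\hat C_i$ is zero. Fix a row $c$ with $(c,\hat A)$ observable, and write $c=\sum_i\pi_ig_i$ with $(g_i)\in\hat{\mathcal F}$. Every row is $c$ times a polynomial in $\hat A$, so $g_i=c\,\varphi_i(\hat A)$ for polynomials $\varphi_i$ independent of $\varepsilon$. Observability gives $\sum_i\pi_i\varphi_i(\hat A)=I$. Define $f^\circ$ through (11) as before. Writing $f^\circ=c\,\psi(\hat A)$ shows that
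$$f_i:=f^\circ\varphi_i(\hat A)=g_i\psi(\hat A)$$
defines a tuple in $\hat{\mathcal F}$.

Use coordinates with $X=I$, so that $\hat A\hat A^T=\alpha I+bb^T$. Since $|\det\hat A|=1$, we have $\|b\|^2=\alpha^{1-d}-\alpha=O(\varepsilon)$. Hence $\|\hat A\|=O(1)$ and $\|f^\circ\|^2=O(\varepsilon)$. By (12),
$$\hat A+bf_i=\bar A+\Delta_i,\qquad\|\bar A\|^2\le1-\varepsilon,\qquad\|\Delta_i\|=O(\varepsilon),\qquad\sum_i\pi_i\Delta_i=0,$$
where $\bar A=\alpha\hat A^{-T}$.

Geometric convergence of the chain gives $\sum_{k\ge0}\|\mathbb E[\Delta_{r(k)}\mid r(0)]\|\le\kappa\varepsilon$, with $\kappa$ independent of $\varepsilon$. Expanding the $L$-step transition matrix $\Phi$ to first order in the $\Delta_i$ yields
$$\|\mathbb E[\Phi^T\Phi\mid r(0)]\|\le1-L\varepsilon+2\kappa\varepsilon+O_L(\varepsilon^2).$$
Fix $L>2\kappa$ and then take $\varepsilon$ small. The bound is below one, and the Markov property gives exponential mean square decay. ∎

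The car following plant in [1] is
$$A=\begin{bmatrix}1&h\\0&1\end{bmatrix},\qquad B=\begin{bmatrix}0\\h\end{bmatrix}.$$
Its invariant subspaces correspond to full detection, loss of range, and loss of the target. With these three modes, Theorem 5 gives stabilizability under every ergodic chain. We now compute the optimal rate in two cases.

*Loss of range in bursts.* As in [1], label the modes $0,1$, with $C_0=\operatorname{diag}(0,1)$ and $C_1=I$. Take $\mathcal N=\ker C_0$. For $\alpha<1$ we have $\hat A=b=1$ and $\theta=1/X_1$, and (2) is equivalent to
$$(\alpha-p_{00})X_0=p_{10}(X_1-1),\qquad X_0+(X_1-1)=\frac\alpha{1-\alpha}.$$
The test holds exactly when $\alpha>p_{00}$. Thus $\rho^*=p_{00}$, which is $0.7$ for the data of [1].

*Both kinds of loss.* Let $C_1=0$, $C_2=\operatorname{diag}(0,1)$ and $C_3=I$ occur i.i.d. Put $o_1=\pi_1/(1-\pi_1)$ and $o_2=(1-\pi_3)/\pi_3$. For $\alpha<1$, Corollary 1 has $(M_1,M_2,M_3)=(\alpha^{-2},\alpha^{-1},1)$, and solving (14) gives
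$$\rho^*=\frac{o_2-o_1+\sqrt{(o_1+o_2)^2+4o_1}}{2(1+o_2)}.$$
For $\rho^*<\alpha<1$, put $\omega=(1-\alpha)/h$. By (15), a rate below $\alpha$ is achieved by
$$K_1=0,\qquad K_2=-\frac{[\,0,\ \omega\,]}{1-\pi_1},\qquad K_3=K_2-\frac{[\,\omega^2,\ \omega\,]}{\pi_3}.$$

## VI. Examples

**Example 1 (comparison with the LMI of [1]).** Let $A=\operatorname{diag}(\lambda,-\lambda)$ with $\lambda>1$, and $B=[1,1]^T$. Let $C_1=\operatorname{diag}(1,0)$ and $C_2=\operatorname{diag}(0,1)$ be i.i.d. and equally likely. Common and mode-dependent gains give the same space $\mathcal F$. By (16), stabilizing gains exist exactly when $\lambda^2<(1+\sqrt5)/2$.

The LMI of [1, Theorem 2] is infeasible for every $\lambda>1$. Its constraints $C_iS_i=Y_iC_i$ force diagonal Lyapunov matrices. Averaging over the modes then gives a diagonal $\Lambda>0$ with $(A+B\bar F)\Lambda(A+B\bar F)^T<\Lambda$, where $\bar F=(F_1+F_2)/2$. Evaluating this form at $[1,-1]^T$ gives $\lambda^2<1$, a contradiction.

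**Example 2 (the value of knowing the mode).** Let $A=\operatorname{diag}(1.1,1.2)$ and $B=[1,1]^T$. Each coordinate is lost with probability $q$, independently over time. For independent sensors and mode-dependent gains, (10) gives
$$\theta=\frac{0.7424-0.0924\,q}{1.7424\,(1-q)\left(1-\frac{231}{256}q^2\right)}.$$
Together with (14) and (16), this yields the following thresholds.

| Sensor failures | Gains | Critical $q$ (rounded) |
|---|---|---|
| Simultaneous | Either kind | 0.57 |
| Independent | Mode-dependent | 0.49 |
| Independent | Common | 0.13 |

**Example 3 (Assumption 2(c) cannot be dropped).** Let the modes cycle through $1,2,3,4$, and consider
$$x_1(k+1)=2x_2(k)+u(k),\qquad x_2(k+1)=2x_1(k).$$
Both coordinates are seen in the odd modes and neither in the even modes. Between successive odd modes $x_1$ is multiplied by $4$, so $\rho^*\ge4$.

Now add an always visible state $x_3(k+1)=u(k)$. The laws $u=-2x_2,\ 0,\ x_1,\ -4x_3$ in modes $1,2,3,4$ bring every state to zero within six steps from mode 1. So $\rho^*=0$. With $\mathcal N$ the $(x_1,x_2)$-plane, the two plants have the same $\hat A$, $\hat{\mathcal F}$ and $\Xi$. No test using only these data can therefore be exact for all irreducible chains.

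## VII. Conclusion

For controllable single-input plants with invariant misdetection and i.i.d. or renewal modes, memoryless stabilization and its optimal rate reduce to linear equations and least squares. The reduction gives explicit gains, and for i.i.d. modes it gives exact thresholds for partial loss of the state. We have not determined the optimal rate for several inputs or for general chains. Nor have we optimized the guaranteed cost of [1], which includes state weights, sensor noise and bias.
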